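# A criterion for the strong subregularity of the optimality mapping in optimal control with endpoint and mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize strong metric subregularity (SMSr) of the mapping associated with the local Pontryagin principle for a Mayer problem with $C^2$ data, endpoint constraints and mixed state-control constraints. Neighborhoods are taken in $L^\infty$ and estimates in $L^r$, $1<r<\infty$. The constraint sets are closed and convex. The normal cone mapping of the mixed constraint set must have a derivable graph, which holds if that set is semialgebraic. Neither optimality nor a constraint qualification is assumed. We prove that SMSr holds if and only if a pointwise condition of Legendre type is fulfilled and a convexified Jacobi boundary value problem has only the zero solution. The property is therefore independent of $r$, and it implies the estimates in $L^1$ and $L^\infty$. For constraints given by equations and inequalities, SMSr together with weak local minimality is equivalent to three conditions: the pointwise one, the strict Mangasarian-Fromovitz condition, and coercivity on the critical cone. Examples show that quadratic growth with linearly independent constraints does not imply SMSr, and that the convexification cannot be omitted.

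**Keywords:** optimal control, Mayer's problem, mixed constraints, metric subregularity, graphical derivative

**AMS Classification:** 49K40, 49J53, 90C31

## 1 Introduction

We consider the Mayer problem

$$\text{minimize }\ \varphi_0(q),\qquad q:=(x(0),x(1)),\tag{1}$$

subject to

$$\dot x(t)=h(t,x(t),u(t)),\qquad \varphi(q)\in C_0,\tag{2}$$

$$g(t,x(t),u(t))\in C\qquad\text{for a.e. }t\in[0,1].\tag{3}$$

Here $w=(x,u)\in W^{1,1}\times L^\infty$ takes values in $\mathbb R^n\times\mathbb R^m$, and $C_0\subset\mathbb R^k$, $C\subset\mathbb R^d$ are closed convex sets. We speak of the *standard case* if both sets are products of copies of $\{0\}$ and $(-\infty,0]$, so that the constraints are equations and inequalities.

Put $H=ph+\lambda g$ and $l=\varphi_0+\alpha\varphi$, and let $N_C$ be the normal cone mapping of $C$. For $s=(x,u,p,\lambda,\alpha)$ and a disturbance $z=(\eta,\pi,\rho,\sigma,\nu,\xi)$ we write $z\in\mathcal F(s)$ if

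$$h(t,w)-\dot x=\eta,\qquad \dot p+H_x(t,w,p,\lambda)=\pi,\tag{4}$$

$$H_u(t,w,p,\lambda)=\rho,\qquad \lambda\in N_C(g(t,w)-\sigma),\tag{5}$$

$$(p(0),-p(1))+l_q(q,\alpha)=\nu,\qquad \alpha\in N_{C_0}(\varphi(q)-\xi).\tag{6}$$

The inclusion $0\in\mathcal F(s)$ is the local Pontryagin principle in normal form, and $\mathcal F$ is the *optimality mapping*. Its strong metric subregularity (SMSr) at a solution $\hat s$ bounds $s-\hat s$ linearly by $z$. Error estimates for discretizations and Newton-type methods rest on this bound, see [7, 14].

In finite dimensions the property is well understood. It is equivalent to triviality of the kernel of the graphical derivative (the Levy-Rockafellar criterion, see [11, Chapter 4]). For a nonlinear program, SMSr together with local minimality is equivalent to the strict Mangasarian-Fromovitz condition together with the second-order sufficient condition, see [10, Theorem 2.6] and [7, Theorem 7.1].

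For problem (1)–(3), the closest results are two sufficient conditions of Osmolovskii and Veliov. In [18, Theorems 4.2–4.4] constraint (3) is absent, and SMSr is derived from the strict Mangasarian-Fromovitz condition and coercivity on the critical cone. In [19] there are control constraints $g(u)\le0$ with linearly independent active gradients but no endpoint constraints, and coercivity is required on an extended cone. The surveys [14, 20] present both results. It is noted in [14, Section 2] that no counterpart of the derivative criteria is available when neighborhoods and estimates involve different norms. The stronger property of Lipschitz stability is studied and characterized in [8, 9, 16].

The present paper gives necessary and sufficient conditions, for $C^2$ data and under the derivability requirement on $N_C$ in Assumption 4.1.

- Theorem 4.1 states that, at an arbitrary solution of $0\in\mathcal F(s)$, SMSr in $L^r$ with $1<r<\infty$ is equivalent to a pointwise condition (L) together with a convexified Jacobi condition (J). These conditions give estimates in every $L^r$, $1\le r\le\infty$. The state, the costate and the endpoint multiplier are estimated by the $L^1$-norm of the disturbance alone.
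- Theorem 4.2 states that, in the standard case, SMSr together with weak local minimality is equivalent to (L), the strict Mangasarian-Fromovitz condition, and coercivity on the ordinary critical cone. The subregularity theorems for control problems in [18] and [19] are special cases. At a minimizer, the hypotheses of [18] turn out to be necessary, while those of [19] are not.
- Two examples show that the literal analogues of both finite-dimensional characterizations are false.

For $r=1$ and $r=\infty$ we prove necessity of the full criterion only when (3) is absent. Solvability of the disturbed system is not addressed.

Section 2 contains definitions and a finite-dimensional lemma. Section 3 proves the criterion for a general boundary value problem coupled with a pointwise inclusion. Section 4 applies it to problem (1)–(3) and contains the main results and the examples.

## 2 Preliminaries

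### 2.1 Strong metric subregularity and graphical derivatives

The symbol $|\cdot|$ denotes the Euclidean norm or the Lebesgue measure, and $\|y\|_{1,1}=|y(0)|+\|\dot y\|_1$. Multipliers are row vectors, and transposition signs in sums are omitted. We write $X\lesssim Y$ if $X\le\text{const}\cdot Y$, with a constant independent of $t$ and of the quantities being varied.

The arguments and values of our mappings will carry scales of norms $\|\cdot\|_r$, $1\le r\le\infty$.

**Definition 2.1.** Let $0\in\mathcal F(\hat s)$. The mapping $\mathcal F$ has the property SMSr($L^r$) at $\hat s$ if there are $a,\kappa>0$ such that

$$z\in\mathcal F(s),\quad \|s-\hat s\|_\infty\le a,\quad\|z\|_\infty\le a\quad\Longrightarrow\quad\|s-\hat s\|_r\le\kappa\|z\|_r .$$

For $r=2$ this is the notion used in [14, 19]. It is formally weaker than the property SMSr2 of [18].

A function $F(t,w)$ is *uniformly $C^j$* if it is measurable in $t$ and, for $w$ in bounded sets, $F$ and its $w$-derivatives up to order $j$ are bounded and uniformly continuous in $w$, uniformly in $t$.

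The tangent cone to a set $S$ at $e\in S$ is

$$T_S(e)=\{e':\ \liminf_{\tau\downarrow0}\tau^{-1}\operatorname{dist}(e+\tau e',S)=0\}.$$

The set is *derivable* if this lower limit is a limit for all $e\in S$ and $e'\in T_S(e)$. Semialgebraic sets are derivable, because the quotient is then a bounded semialgebraic function of $\tau$. The *graphical derivative* $DM(v|\omega)$ of a set-valued mapping $M$ is the mapping with graph $T_{\operatorname{gr}M}(v,\omega)$.

We use two facts from measure theory, see [1, Chapter 8]. First, a Lebesgue$\otimes$Borel measurable subset of $[0,1]\times\mathbb R^j$ has a measurable projection on $[0,1]$ and a measurable selection over that projection. Second, let $F_j$ be finitely many integrable vector functions on an interval, and let $\omega_j\ge0$ be measurable weights with sum one. By Lyapunov's theorem, $\int\sum_j\omega_jF_j\,dt=\int F_{j(t)}(t)\,dt$ for some measurable $j(\cdot)$.

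### 2.2 A growth lemma

The next lemma is a quantitative version of the potential well theorem of Ioffe and Schwartzman [13]. Its point is that $a_1$ does not depend on the neighborhood in which the origin is known to be a minimizer.

**Lemma 2.1.** *Let $F:\mathbb R^m\to\mathbb R$ be the sum of a convex function and a quadratic form, with a strict local minimum $F(0)=0$. Suppose that, for some $a,c,\ell>0$,*

$$F(v)\le\ell|v|,\qquad |v|\le c\operatorname{dist}(0,\partial F(v))\qquad\text{for }|v|\le a.$$

*Then $F(v)\ge|v|^2/(2c)$ for $|v|\le a_1:=\min\{a,a^2/(8c\ell)\}$.*

**Proof.** The inclusion $\dot v\in-\partial F(v)$ has unique global solutions, which depend continuously on the initial point and satisfy $\frac{d}{dt}F(v)=-|\dot v|^2$ [5, Chapter III]. Let $S$ be the set of initial points in the ball $|v|\le a_1$ whose trajectories remain in $|v|\le a$. It is closed and contains $0$.

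Along a trajectory starting in $S$ we have $|v|\le c|\dot v|$. Hence $\int_0^\infty|v|^2<\infty$, and $v(t_i)\to0$ for some $t_i\to\infty$. The same inequality shows that $F(v)-|v|^2/(2c)$ is nonincreasing. This function is therefore nonnegative, and

$$|v(t)|^2\le2cF(v(0))\le a^2/4 .$$

Choose $a'\le a/2$ with $\gamma:=\min_{|v|=a'}F(v)>0$. The open neighborhood $\{|v|<a',\ F(v)<\gamma\}$ of $0$ is forward invariant, and our trajectory enters it without leaving $|v|\le a/2$. By continuous dependence, $S$ is relatively open. Thus $S$ is the whole ball, and the claim follows. □

## 3 Strong subregularity of differential generalized equations: a criterion in two norms

A differential equation coupled with a pointwise inclusion is called a differential generalized equation in [6]. That paper compares pointwise and function space versions of metric regularity and strong regularity. Here we treat subregularity, with general boundary conditions.

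### 3.1 The boundary value problem

In this section $s=(y,v,\alpha)\in W^{1,1}\times L^\infty\times\mathbb R^k$, and $z=(\eta,\rho,\xi)$ with $\eta,\rho\in L^1$ and $\xi$ finite-dimensional. The inclusion $z\in\mathcal F(s)$ means

$$\eta=f(t,y,v)-\dot y,\qquad\rho\in\Phi(t,y,v)+M_t(v)\ \text{ a.e.},\qquad\xi\in B(y(0),y(1),\alpha).\tag{7}$$

The norms are $\|s\|_r=\|y\|_{1,1}+\|v\|_r+|\alpha|$ and $\|z\|_r=\|\eta\|_1+\|\rho\|_r+|\xi|$.

**Assumption 3.1.** The functions $f$ and $\Phi$ are uniformly $C^1$. The set-valued mappings $M_t$ and $B$ act between finite-dimensional spaces, and $t\mapsto\operatorname{gr}M_t$ is measurable with closed values.

Fix $\hat s$ with $0\in\mathcal F(\hat s)$. Derivatives without arguments are evaluated along $\hat s$, and $\Delta$ denotes deviations from $\hat s$. Put

$$\hat\omega(t)=-\Phi(t,\hat y(t),\hat v(t)),\qquad \hat e=(\hat y(0),\hat y(1),\hat\alpha),$$

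$$M_t'=DM_t(\hat v(t)|\hat\omega(t)),\qquad B'=DB(\hat e|0).$$

The linearized inclusion $z\in\mathcal L(s)$ is

$$\eta=f_yy+f_vv-\dot y,\qquad\rho\in\Phi_yy+\Phi_vv+M_t'(v),\qquad\xi\in B'(y(0),y(1),\alpha).$$

Let $V(t,y)=\{v:\ 0\in\Phi_yy+\Phi_vv+M'_t(v)\}$. Our two conditions are the following.

**(L)** There are $a,c>0$ such that, for a.e. $t$, the relations $|v-\hat v(t)|\le a$ and $\rho\in\Phi(t,\hat y(t),v)+M_t(v)$ imply $|v-\hat v(t)|\le c|\rho|$.

**(J)** The only solution of

$$\dot y(t)\in f_yy(t)+f_v\operatorname{co}V(t,y(t))\ \text{ a.e.},\qquad0\in B'(y(0),y(1),\alpha)\tag{8}$$

is $y=0$, $\alpha=0$.

Passing to tangent vectors in (L) gives

$$\rho\in\Phi_vv+M_t'(v)\quad\Longrightarrow\quad|v|\le c|\rho|.\tag{9}$$

So under (L) the set $V(t,y)$ is compact, possibly empty, and $|v|\lesssim|y|$ on it.

### 3.2 Characterization of strong subregularity

The convex hull in (8) comes from rapidly oscillating solutions. This is the classical relaxation effect, studied for weak tangents to decomposable sets in [17].

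**Lemma 3.1.** *Let Assumption 3.1 and (L) hold. Suppose that*

$$\|y\|_\infty+|\alpha|\lesssim\|\eta\|_\infty+\|\rho\|_\infty\tag{10}$$

*whenever $(\eta,\rho,0)\in\mathcal L(y,v,\alpha)$ with bounded $v,\eta,\rho$. Then (J) holds.*

**Proof.** Let $(y,\alpha)$ solve (8). By Carathéodory's theorem and measurable selection, $\dot y=f_yy+f_v\sum_j\omega_jv_j$, with finitely many measurable weights $\omega_j$ and bounded selections $v_j(t)\in V(t,y(t))$.

Apply Lyapunov's theorem on each of $i$ equal subintervals of $[0,1]$. We obtain a selection $\bar v(t)\in V(t,y(t))$ such that

$$\bar y(t):=y(0)+\int_0^t(f_yy+f_v\bar v)$$

coincides with $y$ at all the nodes. Hence $\|\bar y-y\|_\infty=O(1/i)$, and

$$\big(f_y(\bar y-y),\ \Phi_y(\bar y-y),\ 0\big)\in\mathcal L(\bar y,\bar v,\alpha).$$

Letting $i\to\infty$ in (10) gives $y=0$ and $\alpha=0$. □

**Theorem 3.1.** *Let Assumption 3.1 hold.*

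*(a) If (L) and (J) hold, there are $a',\kappa>0$ such that $z\in\mathcal F(s)$ and $\|s-\hat s\|_\infty\le a'$ imply*

$$\|\Delta y\|_{1,1}+|\Delta\alpha|\le\kappa\|z\|_1,\qquad|\Delta v(t)|\le\kappa\big(|\rho(t)|+\|z\|_1\big)\ \text{ a.e.}\tag{11}$$

*In particular, SMSr($L^r$) holds for all $r\in[1,\infty]$.*

*(b) If the sets $\operatorname{gr}M_t$ are derivable and SMSr($L^r$) holds for some $r\in(1,\infty)$, then (L) and (J) hold.*

*(c) If $M_t(v)\equiv\{0\}$, then (b) is also true for $r=1$ and $r=\infty$.*

**Proof.** (a) For $s$ near $\hat s$, condition (L) and the Lipschitz continuity of $\Phi$ and $f$ give the pointwise bounds

$$|\Delta v|\lesssim|\Delta y|+|\rho|,\qquad|\Delta\dot y|\lesssim|\Delta y|+|\rho|+|\eta|.\tag{12}$$

It therefore suffices to prove $\tau:=\|\Delta y\|_\infty+|\Delta\alpha|\lesssim\|z\|_1$ near $\hat s$.

If this fails, there are $z^i\in\mathcal F(s^i)$ with $\|s^i-\hat s\|_\infty\to0$ and $\|z^i\|_1<2^{-i}\tau_i$. Put

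$$(y_i,v_i,\alpha_i)=(s^i-\hat s)/\tau_i,\qquad(\eta_i,\rho_i,\xi_i)=z^i/\tau_i.$$

Then $\sum_i(|\eta_i|+|\rho_i|)$ is integrable. So $\rho_i\to0$ a.e., and by (12) all $v_i$ and $\dot y_i$ have a common integrable majorant. Along a subsequence, $y_i\to y$ uniformly, $v_i\to v$ weakly in $L^1$, and $\alpha_i\to\alpha$. In the limit,

$$\|y\|_\infty+|\alpha|=1,\qquad\dot y=f_yy+f_vv,\qquad0\in B'(y(0),y(1),\alpha).$$

For a.e. $t$ the sequence $v_i(t)$ is bounded, and

$$(\hat v,\hat\omega)+\tau_i\big(v_i,\ \rho_i-\Phi_yy_i-\Phi_vv_i+o(1)\big)\in\operatorname{gr}M_t .$$

Thus all its cluster points belong to $V(t,y(t))$, and its distance to the compact convex set $\operatorname{co}V(t,y(t))$ tends to zero. Mazur's lemma gives $v(t)\in\operatorname{co}V(t,y(t))$ a.e. This contradicts (J).

(b) Suppose that (L) fails. For every $i$ there are then a set $E_i$ with $0<|E_i|\le1/i$ and measurable functions $v^i,\rho^i$ on it such that

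$$\rho^i\in\Phi(t,\hat y,v^i)+M_t(v^i),\qquad i|\rho^i|<|v^i-\hat v|\le1/i.$$

Extend them by $\hat v$ and $0$, and put $s^i=(\hat y,v^i,\hat\alpha)$. The corresponding disturbance $z^i=(\eta^i,\rho^i,0)$ satisfies $|\eta^i|\lesssim|v^i-\hat v|$. So $\|z^i\|_\infty\to0$ and, by Hölder's inequality,

$$\|z^i\|_r\lesssim\big(i^{-1}+|E_i|^{1-1/r}\big)\|s^i-\hat s\|_r.$$

This contradicts SMSr($L^r$) for any $r\in(1,\infty]$. Hence (L) holds.

Now let $z=(\eta,\rho,0)\in\mathcal L(s)$ with bounded $v,\eta,\rho$. We claim that $\|s\|_r\le\kappa\|z\|_r$, which gives (J) by Lemma 3.1. By the definition of $B'$, there are $\tau_i\downarrow0$, $\xi_i\to0$, $\alpha_i\to\alpha$ and functions $y_i$, with $y_i-y$ affine and tending to zero, such that

$$\tau_i\xi_i\in B\big(\hat e+\tau_i(y_i(0),y_i(1),\alpha_i)\big).$$

Put $\omega=\rho-\Phi_yy-\Phi_vv\in M_t'(v)$. As in the computation of tangent cones in Lebesgue spaces [1, Section 8.5], choose a measurable nearest point $(v_i,\omega_i)(t)$ to $(v,\omega)(t)$ in the set $\tau_i^{-1}\big(\operatorname{gr}M_t-(\hat v,\hat\omega)(t)\big)$. This set contains $0$, so the functions $(v_i,\omega_i)$ are uniformly bounded. By derivability they converge to $(v,\omega)$ a.e., hence in $L^r$.

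Consequently $s^i=\hat s+\tau_i(y_i,v_i,\alpha_i)$ has a disturbance $z^i\in\mathcal F(s^i)$ with $\|z^i\|_\infty=O(\tau_i)$ and $\|z^i/\tau_i-z\|_r\to0$. Apply SMSr($L^r$), divide by $\tau_i$ and pass to the limit. This proves the claim.

(c) The proof of the claim did not use (L). If $M_t\equiv\{0\}$, then $v_i=v$ and $\omega_i=0$, so that proof works for every $r\in[1,\infty]$. It remains to prove (L) when $r=1$.

In the present case, (L) follows from a uniform bound $|v|\lesssim|\Phi_vv|$. If this bound fails, then for each $\varepsilon>0$ there are a set $E$ with $|E|>0$ and a function $v$ with $|v|=\mathbf 1_E$ and $|\Phi_vv|\le\varepsilon\mathbf 1_E$. By Lyapunov's theorem on a fine partition, we can change the sign of $v$ on a subset so that $y(t)=\int_0^tf_vv$ satisfies $y(1)=0$ and $\|y\|_\infty\le\varepsilon|E|$. The claim for $s=(y,v,0)$ gives $|E|\lesssim\varepsilon|E|$, which is impossible for small $\varepsilon$. □

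**Corollary 3.1.** *In addition to Assumption 3.1, let $f,\Phi$ be linear in $(y,v)$, let the graphs of $M_t$ and $B$ be closed cones, and let $\hat s=0$. If (L) and (J) hold, then (11) holds for all solutions of (7) with $v\in L^1$. In particular, this applies to $\mathcal L$ whenever $\mathcal F$ satisfies (L) and (J).*

**Proof.** For bounded $v$, use homogeneity. In general, replace $(v,\rho)$ by $(0,\Phi_yy)$ where $|v|>i$, adjust $\eta$, and let $i\to\infty$. The last assertion follows from (9), since $\mathcal L$ is its own linearization. □

## 4 Application of the criterion: SMSr in the Mayer problem

We return to the mapping $\mathcal F$ defined by (4)–(6), with $x,p\in W^{1,1}$ and $u,\lambda\in L^\infty$. Fix $\hat s$ with $0\in\mathcal F(\hat s)$ and put $\hat g(t)=g(t,\hat w(t))$. The following assumption is in force throughout this section.

**Assumption 4.1.** The functions $h,g$ are uniformly $C^2$, and $\varphi_0,\varphi$ are $C^2$. The sets $C,C_0$ are closed and convex, and $\operatorname{gr}N_C$ is derivable.

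The last requirement holds for semialgebraic $C$, in particular for polyhedra and for second-order and semidefinite cones.

### 4.1 Subregularity of the Pontryagin optimality mapping

System (4)–(6) has the form (7) with

$$y=(x,-p),\quad v=(u,\lambda),\quad f=(h,H_x),\quad\Phi=(H_u,g),\quad M_t(v)=\{0\}\times(-N_C^{-1}(\lambda)).$$

Accordingly, we use the norms

$$\|s\|_r=\|x\|_{1,1}+\|p\|_{1,1}+\|u\|_r+\|\lambda\|_r+|\alpha|,$$

$$\|z\|_r=\|\eta\|_1+\|\pi\|_1+\|\rho\|_r+\|\sigma\|_r+|\nu|+|\xi|.$$

Condition (L) is unaffected by remainders that are uniformly of higher order. So it takes the following form, where $v$ now denotes a control variation: there are $a,c>0$ such that, for a.e. $t$,

$$|v|,|\mu|\le a,\quad\hat\lambda+\mu\in N_C(\hat g+g_uv-\sigma)\quad\Longrightarrow\quad|v|+|\mu|\le c\big(|H_{uu}v+\mu g_u|+|\sigma|\big).\tag{13}$$

The linearized system is

$$h_ww-\dot x=\eta,\qquad\dot p+H_{xw}w+ph_x+\lambda g_x=\pi,\tag{14}$$

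$$H_{uw}w+ph_u+\lambda g_u=\rho,\qquad\lambda\in DN_C(\hat g|\hat\lambda)(g_ww-\sigma),\tag{15}$$

$$(p(0),-p(1))+l_{qq}q+\alpha\varphi'=\nu,\qquad\alpha\in DN_{C_0}(\varphi(\hat q)|\hat\alpha)(\varphi'q-\xi).\tag{16}$$

Condition (J) concerns this system with $z=0$. It requires that $(x,p,\alpha)=0$ whenever (14) and (16) hold and $(u(t),\lambda(t))$ lies a.e. in the *convex hull* of the solution set of (15) for the given $x(t),p(t)$.

**Theorem 4.1.** *Under Assumption 4.1 the following are equivalent.*

*(i) $\mathcal F$ has the property SMSr($L^r$) at $\hat s$ for some $r\in(1,\infty)$.*

*(ii) Conditions (L) and (J) hold.*

*(iii) There are $\varepsilon,\kappa>0$ such that $z\in\mathcal F(s)$, $\|w-\hat w\|_\infty\le\varepsilon$ and $\|z\|_1+\|\sigma\|_\infty\le\varepsilon$ imply*

$$\|x-\hat x\|_{1,1}+\|p-\hat p\|_{1,1}+|\alpha-\hat\alpha|\le\kappa\|z\|_1,\tag{17}$$

$$|u(t)-\hat u(t)|+|\lambda(t)-\hat\lambda(t)|\le\kappa\big(|\rho(t)|+|\sigma(t)|+\|z\|_1\big)\quad\text{a.e.}\tag{18}$$

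*In this case SMSr($L^r$) holds for every $r\in[1,\infty]$.*

**Proof.** Statement (iii) implies (i) and the last assertion. Theorem 3.1(b) gives (i)⇒(ii). Assume (ii). To derive (iii) from Theorem 3.1(a), we must remove the restriction that the multipliers be close to the reference ones.

1\. Put $\delta=|\Delta x|+|\Delta p|+|\rho|+|\sigma|$. We show that, for small $\varepsilon$,

$$|\Delta u|+|\Delta\lambda|\lesssim\delta\quad\text{a.e.}\tag{19}$$

Write $g(t,w)-\sigma=\hat g+g_u\Delta u-\tilde\sigma$. Since $H$ is affine in $(p,\lambda)$,

$$|H_{uu}\Delta u+\Delta\lambda\,g_u|+|\tilde\sigma|\lesssim\delta+o(1)(|\Delta u|+|\Delta\lambda|),\tag{20}$$

where $o(1)\to0$ uniformly as $\varepsilon\to0$. If $|\Delta\lambda|\le a$, then (13) and (20) give (19).

Otherwise put $\beta=a/(2|\Delta\lambda|)$ and $\lambda_\beta=\hat\lambda+\beta\Delta\lambda$. Let $\hat g+e$ be the projection of $\hat g+\lambda_\beta$ on $C$, so that $\lambda_\beta-e\in N_C(\hat g+e)$. Using in turn this inclusion, $\hat\lambda\in N_C(\hat g)$ and (5), we get

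$$|e|^2\le\lambda_\beta e\le\beta\lambda e\le\beta\lambda\big(g(t,w)-\sigma-\hat g\big)\lesssim\varepsilon.$$

Apply (13) with $v=0$, $\mu=\beta\Delta\lambda-e$ and $-e$ in place of $\sigma$. Together with (20), this gives $a/2\lesssim\beta\delta+o(1)$. Hence $|\Delta\lambda|\lesssim\delta$. Since $|\Delta u|\le a<|\Delta\lambda|$, (19) follows.

2\. We show that $\tau=\|\Delta p\|_\infty+|\Delta\alpha|$ tends to zero uniformly as $\varepsilon\to0$. Otherwise there are solutions with $\varepsilon_i\to0$ and $1/\tau_i\to\omega<\infty$. By (19) and (4), the functions $|\Delta\lambda_i|/\tau_i$ and $|\Delta\dot p_i|/\tau_i$ are bounded by a constant plus a function tending to zero in $L^1$.

So a subsequence of $(\Delta p_i,\Delta\lambda_i,\Delta\alpha_i)/\tau_i$ converges, uniformly in the first component and weakly in $L^1$ in the second. The limit $(p,\lambda,\alpha)$ is nonzero, $\lambda$ is bounded, and

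$$\dot p+ph_x+\lambda g_x=0,\qquad ph_u+\lambda g_u=0,\qquad(p(0),-p(1))+\alpha\varphi'=0.\tag{21}$$

For $b\in C$ and measurable $E$, pass to the limit in $\tau_i^{-1}\int_E\lambda_i(b-g(t,w_i)+\sigma_i)\le0$. This gives $\omega\hat\lambda+\lambda\in N_C(\hat g)$ a.e. Similarly, $\omega\hat\alpha+\alpha\in N_{C_0}(\varphi(\hat q))$. Normal cones are convex, so $0\in\mathcal F(\hat s+\beta(0,0,p,\lambda,\alpha))$ for all small $\beta>0$. This contradicts Theorem 3.1(a).

3\. Let $a'$ be the radius in Theorem 3.1(a), and let $E=\{t:|\Delta\lambda(t)|>a'/2\}$. By Steps 1 and 2, for small $\varepsilon$,

$$|\Delta x|+|\Delta p|+|\Delta u|+|\Delta\lambda|\lesssim|\rho|+|\sigma|\quad\text{on }E.$$

Replace $(u,\lambda)$ by $(\hat u,\hat\lambda)$ on $E$. The new point $\tilde s$ has a disturbance $\tilde z$ with $\|\tilde z\|_1\lesssim\|z\|_1$. By (4), (19) and Step 2, it satisfies $\|\tilde s-\hat s\|_\infty\le a'$ for small $\varepsilon$. Theorem 3.1(a) gives (17), and then (19) gives (18). □

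**Remark 4.1** (Lagrange form). Put

$$G(w)=(h(t,w)-\dot x,\ g(t,w),\ \varphi(q)),\qquad\psi=(p,\lambda,\alpha),\qquad\Lambda(w,\psi)=\varphi_0(q)+\langle\psi,G(w)\rangle.$$

Let $p,\lambda$ be integrable. On pairs $w'\in W^{1,\infty}\times L^\infty$, the functional $\zeta=\Lambda_w(w,\psi)$ has the form

$$\zeta w'=\zeta_0x'(0)+\int_0^1(\chi\dot x'+\rho_0u')\,dt.$$

By the du Bois-Reymond lemma, $p+\chi$ is absolutely continuous. It satisfies the equations for $p$ in (4)–(6) with

$$\pi=\chi h_x(t,w),\qquad\rho=\rho_0+\chi h_u(t,w),\qquad\nu=(\zeta_0,0).$$

Thus (17)–(18) also give estimates for the mapping in Lagrange form considered in [18, Theorem 4.2]. The same substitution applies to (14)–(16) and to (21).

Without constraint (3), condition (13) says that $H_{uu}$ has a bounded inverse, and (15) then has exactly one solution. Theorem 3.1(a),(c) yields the following.

**Corollary 4.1.** *Let (3) be absent and let $r\in[1,\infty]$. Then SMSr($L^r$) holds if and only if $H_{uu}^{-1}\in L^\infty$ and system (14), (16) with $z=0$ and $u=-H_{uu}^{-1}(H_{ux}x+ph_u)$ has only the zero solution.*

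The latter is a problem for the finitely many unknowns $x(0),p(0),\alpha$.

### 4.2 The pointwise condition for equations and inequalities

From now on we consider the standard case. Put $\theta_j(t)=\hat\lambda_j(t)+\hat g_j(t)$ for an inequality and $\theta_j(t)=+\infty$ for an equation. For matrices $R,S$ and $\theta\in[-\infty,\infty]^d$, define

$$\Psi(R,S,\theta;v,\mu)=\big(Rv+\mu S,\ \min\{\theta^--Sv,\ \theta^++\mu\}\big),$$

where $\theta^\pm=\max\{\pm\theta,0\}$ and the operations are componentwise. This function is finite and jointly continuous.

The inclusion in (13) reads $\min\{\theta^--g_uv+\sigma,\theta^++\mu\}=0$. If it holds, the second component $e$ of $\Psi(H_{uu},g_u,\theta;v,\mu)$ satisfies $|e|\le|\sigma|$. Conversely, for any $(v,\mu)$ the inclusion holds for $(v,\mu-e)$ with $\sigma=-e$, and $|e|\lesssim|(v,\mu)|$. Hence (L) is equivalent to the existence of $a,c>0$ such that, for a.e. $t$,

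$$|(v,\mu)|\le c\,|\Psi(H_{uu},g_u,\theta;v,\mu)|\qquad\text{for }|v|,|\mu|\le a.\tag{22}$$

Let $\mathcal E$ be the essential range of $t\mapsto(H_{uu},g_u,\theta)$, which is compact. Let $\mathcal E_0$ be the set of all limits of sequences $(R_i,S_i,\theta^i/\tau_i)$ with $(R_i,S_i,\theta^i)\in\mathcal E$ and $\tau_i\downarrow0$. The following test is a counterpart, for subregularity, of the characterization of quadratic growth of the Hamiltonian in [3].

**Proposition 4.1.** *In the standard case, (L) holds if and only if, for every $(R,S,\theta)\in\mathcal E_0$, the equation $\Psi(R,S,\theta;v,\mu)=0$ has only the zero solution.*

**Proof.** By continuity, (22) is equivalent to the same inequality on $\mathcal E$. We have

$$\Psi(R,S,\theta;\tau v,\tau\mu)=\tau\Psi(R,S,\theta/\tau;v,\mu),$$

so that inequality passes to $\mathcal E_0$ for all $(v,\mu)$. If it fails for all $a,c$, there are points of $\mathcal E$ and pairs $(v_i,\mu_i)$ of norm $\tau_i\downarrow0$ at which $|\Psi|=o(\tau_i)$. Dividing by $\tau_i$ and taking a subsequence gives a zero of norm one for an element of $\mathcal E_0$. □

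### 4.3 Subregularity at a local minimizer

A *weak local minimizer* is a minimizer among the admissible pairs in an $L^\infty$-neighborhood. Put $W_r=W^{1,r}\times L^r$ and $Y_r=L^r\times L^r\times\mathbb R^k$. The spaces $W_2,Y_2$ carry Hilbert norms, with

$$\|w\|_{W_2}^2=|x(0)|^2+\|\dot x\|_2^2+\|u\|_2^2.$$

The space $Y_1$ has the sum norm, and $Y_\infty=Y_1^*$. We regard $W_\infty\cong\mathbb R^n\times L^\infty\times L^\infty$ as a dual space. Its unit ball is $\mathbb B$, and $\|\cdot\|_*$ is the norm of a functional on it. The operator $A=G'(\hat w)$ maps $W_r$ into $Y_r$ and is weak\* continuous for $r=\infty$.

Define the cones

$$\Gamma(t)=T_C(\hat g(t))\cap\hat\lambda(t)^\perp,\qquad\Gamma_0=T_{C_0}(\varphi(\hat q))\cap\hat\alpha^\perp.$$

Thus $b\in\Gamma(t)$ means that $b_j=0$ if $\theta_j(t)>0$ and $b_j\le0$ if $\theta_j(t)=0$. A componentwise check shows that the graphical derivatives in (15) and (16) are $N_{\Gamma(t)}$ and $N_{\Gamma_0}$. With $\circ$ denoting polar cones, put

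$$\mathcal K=\{(0,b,b_0)\in Y_1:\ b(t)\in\Gamma(t),\ b_0\in\Gamma_0\},$$

$$\mathcal K^\circ=\{\psi\in Y_1:\ \lambda(t)\in\Gamma(t)^\circ,\ \alpha\in\Gamma_0^\circ\}.$$

The critical cone and the second variation are

$$K=\{w\in W_\infty:Aw\in\mathcal K\},\qquad\Omega(w)=\langle l_{qq}q,q\rangle+\int_0^1\langle H_{ww}w,w\rangle\,dt.$$

The strict Mangasarian-Fromovitz condition and the coercivity condition read as follows.

**(MF)** The only solution $\psi\in\mathcal K^\circ$ of (21) is zero.

**(CO)** There is $c_0>0$ such that $\Omega(w)\ge c_0\|w\|_{W_2}^2$ for all $w\in K$.

When (3) is absent, these are equivalent to Assumptions 4.4 and 4.3 of [18], respectively.

We first draw some consequences of (L), with $a,c$ taken from (22). They will replace linear independence of the active constraints. Define

$$U_t=\{\mu:\ |\mu|\le a,\ \hat\lambda(t)+\mu\in C^\circ\},\qquad P_t(b)=\max_{\mu\in U_t}\mu(\hat g(t)+b).$$

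We have $\mu\hat g\le0$ on $U_t$. The function $P_t$ is convex, $0\le P_t(b)\le a|b|$, and

$$P_t(b)\le-\hat\lambda b\qquad\text{if }\hat g+b\in C.\tag{23}$$

Take $v=0$ and $\mu\in U_t$ in (22). The $j$-th minimum in $\Psi$ vanishes if $\theta_j\ge0$. Otherwise it equals $\min\{-\hat g_j,\mu_j\}$, and its square is at most $-\mu_j\hat g_j$. Therefore

$$|\mu|^2\le c^2\big(|\mu g_u|^2-\mu\hat g\big)\qquad\text{for }\mu\in U_t.\tag{24}$$

Let $v_t(b)$ be the minimizer of $v\mapsto\frac12|v|^2+P_t(b+g_uv)$. Exchanging minimum and maximum and using (24), we obtain

$$\tfrac12|v_t(b)|^2+P_t(b+g_uv_t(b))=\max_{\mu\in U_t}\big[\mu(\hat g+b)-\tfrac12|\mu g_u|^2\big]\le\tfrac12c^2|b|^2.\tag{25}$$

For fixed $t$, all sufficiently small $\mu\in\Gamma(t)^\circ$ belong to $U_t$ and satisfy $\mu\hat g=0$. Hence

$$|\mu|\le c|\mu g_u|\qquad\text{for }\mu\in\Gamma(t)^\circ.\tag{26}$$

**Lemma 4.1.** *Let (26) and (MF) hold. For every $e=(e^1,e^2,e^3)\in Y_1$ there is $w\in W_1$ such that*

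$$Aw+e\in\mathcal K,\qquad\|x\|_\infty\lesssim\|e\|_{Y_1},\qquad|u(t)|\lesssim|e^2(t)|+\|e\|_{Y_1}.$$

*Consequently $\|w\|_{W_r}\lesssim\|e\|_{Y_r}$ for every $r$.*

**Proof.** Regard (21), with the constraint $\psi\in\mathcal K^\circ$, as a system (7) with $y=-p$ and $v=\lambda$. For this system (L) follows from (26). The sets $V$ are convex, so (J) follows from (MF). Corollary 3.1 and Remark 4.1 give

$$\|\psi\|_{Y_1}\le\kappa\|A^*\psi\|_*\qquad\text{for }\psi\in\mathcal K^\circ.$$

The set $(\mathcal K\cap Y_\infty)-\kappa A\mathbb B$ is convex and weak\* closed. If $e\in Y_\infty$ lies outside it, some $\psi\in\mathcal K^\circ$ satisfies $\langle\psi,e\rangle>\kappa\|A^*\psi\|_*\ge\|\psi\|_{Y_1}$. So the set contains the unit ball. Thus for bounded $e$ the inclusion $Aw+e\in\mathcal K$ has a solution with $\|w\|_{W_\infty}\le\kappa\|e\|_{Y_\infty}$.

For general $e$, (26) and the same separation in $\mathbb R^d$ give a measurable $u_1$ with $e^2+g_uu_1\in\Gamma(t)$ and $|u_1|\le c|e^2|$. Put $x_1(t)=\int_0^t(h_uu_1+e^1)$ and $w_1=(x_1,u_1)$. Then $Aw_1+e\in\mathcal K+e'$, where

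$$e'=(h_xx_1,\ g_xx_1,\ \varphi'q_1+e^3),\qquad\|e'\|_{Y_\infty}\lesssim\|e\|_{Y_1}.$$

Add to $w_1$ the solution corresponding to $e'$. □

Under the hypotheses of the lemma, for $w\in W_2$ and $\psi\in\mathcal K^\circ\cap Y_2$,

$$\operatorname{dist}_{W_2}(w,K)\lesssim\operatorname{dist}_{Y_2}(Aw,\mathcal K),\qquad\|\psi\|_{Y_2}\lesssim\|A^*\psi\|_{W_2^*}.\tag{27}$$

For the first inequality it suffices, by density, to consider $w\in W_\infty$. Take for $e$ the difference between $Aw$ and its pointwise projection on $\mathcal K$, which is bounded. For the second inequality take $e=\psi$ and pair the inclusion with $\psi$.

If (CO) also holds, the first inequality in (27) gives a constant $c_1$ such that

$$\Omega(w)\ge\tfrac12c_0\|w\|_{W_2}^2-c_1\operatorname{dist}^2_{Y_2}(Aw,\mathcal K)\qquad\text{for all }w\in W_2.\tag{28}$$

The next lemma uses the customary Hilbert space error bound argument, compare [15, 18].

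**Lemma 4.2.** *Let (L) hold. Then (MF) and (CO) hold if and only if (J) holds and $\Omega\ge0$ on $K$.*

**Proof.** Let $Q:W_2\to W_2^*$ be the symmetric operator of $\Omega$. Consider, in the Hilbert norms, the system

$$Qw+A^*\psi=\zeta,\qquad Aw-e\in\mathcal K,\qquad\psi\in\mathcal K^\circ,\qquad\langle\psi,Aw-e\rangle=0.\tag{29}$$

Assume (MF) and (CO). A bounded solution of (14)–(16) with bounded $z$ solves (29) with $e=(\eta,\sigma,\xi)$ and $\zeta w'=\nu q'+\int(\pi x'+\rho u')$. By (27), $\|\psi\|\lesssim\|w\|+\|\zeta\|$. Moreover, $\Omega(w)=\zeta w-\langle\psi,e\rangle$. So (28) gives

$$\|w\|+\|\psi\|\lesssim\|\zeta\|+\|e\|.$$

Equation (14) then bounds $\|p\|_\infty$ as well, and Lemma 3.1 gives (J).

Conversely, assume (J) and $\Omega\ge0$ on $K$. A solution $\psi\in\mathcal K^\circ$ of (21) solves (14)–(16) with $w=0$ and $z=0$. Hence $p=0$ and $\alpha=0$, and (26) gives $\lambda=0$. This proves (MF).

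By (27), the closure of $K$ in $W_2$ is $\bar K=\{w\in W_2:Aw\in\mathcal K\}$. Also by (27), the cone $A^*(\mathcal K^\circ\cap Y_2)$ is closed, so it is the polar of $\bar K$. If (CO) fails, Ekeland's principle for $\Omega$ on $\bar K$ gives $w_i\in\bar K$ and $\zeta_i\to0$ with

$$\|w_i\|\to1,\qquad\zeta_i-Qw_i\in N_{\bar K}(w_i).$$

Thus (29) holds with $e=0$ and some $\psi_i$. Remark 4.1 and Corollary 3.1 give $\|w_i\|\lesssim\|\zeta_i\|$, a contradiction. □

**Lemma 4.3.** *If $\hat w$ is a weak local minimizer and (L), (J) hold, then $\Omega\ge0$ on $K$.*

**Proof.** As shown above, (L) and (J) imply (MF), so Lemma 4.1 is available.

1\. Define

$$\mathcal C=\{(0,b,b_0)\in Y_\infty:\ b(t)\in C,\ b_0\in C_0\},\qquad\mathcal C^\circ=\{\psi\in Y_\infty:\ \lambda(t)\in C^\circ,\ \alpha\in C_0^\circ\}.$$

For $\psi\in\mathcal C^\circ$ put $\delta(\psi)=\|\Lambda_w(\hat w,\psi)\|_*-\langle\psi,G(\hat w)\rangle$, which is a sum of two nonnegative terms. For small $\varepsilon>0$,

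$$\delta(\psi)\le\varepsilon\quad\Longrightarrow\quad\|\psi-\hat\psi\|_{Y_1}\lesssim\sqrt\varepsilon.\tag{30}$$

Indeed, replace $\lambda_j(t)$ by zero where $\hat g_j(t)<-\sqrt\varepsilon$, and treat $\alpha$ likewise. This changes $\psi$ by $O(\sqrt\varepsilon)$ in $Y_1$. The inclusions in (5) and (6) then hold at $\hat w$ with $\|\sigma\|_\infty+|\xi|\lesssim\sqrt\varepsilon$. Now Remark 4.1 and Theorem 4.1(iii) give (30).

Apply (30) to $\hat\psi+\psi$, where $\psi\in\mathcal C^\circ$ and $\|\psi\|_{Y_1}=1$. It shows that $\|A^*\psi\|_*-\langle\psi,G(\hat w)\rangle$ is bounded away from zero on such $\psi$. By truncation the same holds for integrable $\psi$. Separating as in Lemma 4.1, we see that $\mathcal C-G(\hat w)-A\mathbb B$ is a neighborhood of zero in $Y_\infty$.

This is Robinson's constraint qualification. By the stability theorem [4, Theorem 2.87], it implies $\operatorname{dist}(w,G^{-1}(\mathcal C))\lesssim\operatorname{dist}(G(w),\mathcal C)$ near $\hat w$ in $W_\infty$. Since $\hat w$ is a local minimizer, there is $\ell>0$ such that, with $Z=\{\psi\in\mathcal C^\circ:\|\psi\|_{Y_1}\le\ell\}$,

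$$\sup_{\psi\in Z}\Lambda(w,\psi)=\varphi_0(q)+\ell\operatorname{dist}(G(w),\mathcal C)\ge\varphi_0(\hat q)\qquad\text{near }\hat w.\tag{31}$$

2\. Fix $w_1\in K$. For small $\tau>0$ let $E$ be the set where $-\sqrt\tau<\hat g_j(t)<0$ for some $j$. Then $|E|\to0$ as $\tau\to0$. We correct $w_1$ for these nearly active constraints by an iteration. Given $w_i$, put $\beta_i=\|w_i\|_\infty$ and

$$\tilde u_i(t)=\begin{cases}(2^i\tau)^{-1}v_t\big(2^i\tau g_xx_i(t)\big),&t\in E,\\ u_i(t),&t\notin E,\end{cases}\qquad d_i=h_u(\tilde u_i-u_i).$$

Let $w_{i+1}$ be given by Lemma 4.1 for $e=(d_i,0,0)$. By (25), $|\tilde u_i-u_i|\lesssim\beta_i\mathbf 1_E$. Hence

$$\beta_{i+1}\lesssim|E|\beta_i,\qquad|\dot x_{i+1}|\lesssim\beta_{i+1}+\beta_i\mathbf 1_E.$$

For small $\tau$ we have $\beta_{i+1}\le\beta_i/2$. The series $w^\tau=\sum_{i\ge1}(x_i,\tilde u_i)$ then converges in $W_\infty$ and is bounded there uniformly in $\tau$. Moreover, $w^\tau\to w_1$ in $W_2$ as $\tau\to0$.

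The first component of $A(x_i,\tilde u_i)$ is $d_i-d_{i-1}$, with $d_0=0$. So the first component of $Aw^\tau$ vanishes. Its third component lies in $\Gamma_0$. Outside $E$ we have $g_ww^\tau\in\Gamma(t)$ and, for small $\tau$, $\hat g+\tau g_ww^\tau\in C$. Thus $P_t(\tau g_ww^\tau)=0$ there, by (23). On $E$, convexity and (25) give

$$P_t(\tau g_ww^\tau)\le\sum_i2^{-i}P_t\big(2^i\tau(g_xx_i+g_u\tilde u_i)\big)\lesssim\tau^2\sum_i2^i\beta_i^2\lesssim\tau^2.$$

Let $\psi\in\mathcal C^\circ$ and $\mu=\lambda-\hat\lambda$. Then $\mu/(1+|\mu|/a)\in U_t$, and so, for small $\tau$,

$$\mu(\hat g+\tau g_ww^\tau)\lesssim\tau^2(1+|\mu|)\mathbf 1_E,\qquad(\alpha-\hat\alpha)(\varphi(\hat q)+\tau\varphi'q^\tau)\le0.$$

Put $\bar w=\hat w+\tau w^\tau$. Expand $G$ to first order and $\Lambda(\cdot,\hat\psi)$ to second order. With a constant $c_2$ and with $o(1)$ independent of $\psi$, we obtain

$$\Lambda(\bar w,\psi)-\varphi_0(\hat q)\le\tau^2\big(\tfrac12\Omega(w_1)+c_2\|\psi-\hat\psi\|_{Y_1}+o(1)\big).\tag{32}$$

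3\. Uniformly in $w'\in\tau^{3/2}\mathbb B$ and $\psi\in Z$,

$$\Lambda(\bar w+w',\psi)=\Lambda(\bar w,\psi)+\Lambda_w(\hat w,\psi)w'+O(\tau^{5/2}).$$

The main part is affine in each variable and weak\* continuous in $w'$, which ranges over a weak\* compact convex set. By the minimax theorem [12], the minimum over $w'$ and the supremum over $Z$ commute. So (31) yields $\psi_\tau\in Z$ with

$$\Lambda(\bar w,\psi_\tau)-\varphi_0(\hat q)\ge\tau^{3/2}\|\Lambda_w(\hat w,\psi_\tau)\|_*-O(\tau^{5/2}).$$

The left side is at most $O(\tau^2)$ by (32). It also equals $\langle\psi_\tau,G(\hat w)\rangle+O(\tau)$. Hence $\delta(\psi_\tau)\to0$, and (30) gives $\psi_\tau\to\hat\psi$ in $Y_1$. Combining the last display with (32) and dividing by $\tau^2$, we get $\Omega(w_1)\ge0$. □

**Lemma 4.4.** *If (L), (MF) and (CO) hold, then $\|w-\hat w\|_{W_2}^2\lesssim\varphi_0(q)-\varphi_0(\hat q)$ for all admissible $w$ near $\hat w$ in $L^\infty$.*

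**Proof.** 1. For a.e. $t$,

$$\langle H_{uu}v,v\rangle\ge\tfrac14c_0|v|^2\qquad\text{if }g_uv\in\Gamma(t).\tag{33}$$

Otherwise let $u$ be a selection of violating unit vectors on a set $E$ of small positive measure, extended by zero, and put $x(t)=\int_0^th_uu$. Then

$$\Omega(w)\le\tfrac14c_0|E|+O(|E|^2),\qquad\operatorname{dist}_{Y_2}(Aw,\mathcal K)=O(|E|),\qquad\|w\|^2_{W_2}\ge|E|.$$

This contradicts (28).

2\. Put $F_t(v)=\frac12\langle H_{uu}v,v\rangle+P_t(g_uv)$. The observation preceding (26) shows that $P_t$ dominates a positive, $t$-dependent multiple of $\operatorname{dist}(\cdot,\Gamma(t))$. By (33), the origin is therefore a strict local minimizer of $F_t$.

Every subgradient of $F_t$ at $v$ has the form $H_{uu}v+\mu g_u$, where $\mu$ attains the maximum in $P_t(g_uv)$. We claim that $|v|\le c|H_{uu}v+\mu g_u|$ on a ball independent of $t$. If $|\mu|<a$, then $\hat\lambda+\mu\in N_C(\hat g+g_uv)$, and (22) applies. If $|\mu|=a$, use $-\mu\hat g\le\mu g_uv\lesssim|v|$ in (24). For small $|v|$ this gives $|\mu g_u|\ge a/(2c)$, and the claim follows again. By Lemma 2.1, $F_t(v)\ge|v|^2/(2c)$ on a ball independent of $t$.

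Apply this inequality at $\tilde v=(v+\varepsilon v_t(-b/\varepsilon))/(1+\varepsilon)$. By convexity and (25),

$$P_t(g_u\tilde v)\le P_t(g_uv+b)+\frac{c^2|b|^2}{2\varepsilon},\qquad|\tilde v-v|\le\varepsilon|v|+c|b|.$$

Fixing $\varepsilon$ small, we obtain a constant $c_3$ such that, for small $|v|,|b|$ and uniformly in $t$,

$$\tfrac12\langle H_{uu}v,v\rangle+P_t(g_uv+b)\ge\frac{|v|^2}{4c}-c_3|b|^2.\tag{34}$$

3\. We finish with a decomposition argument of the kind used in [2]. Suppose that, along a sequence of admissible pairs, $\|\Delta w\|_\infty\to0$, $\tau=\|\Delta w\|_{W_2}>0$ and $\varphi_0(q)-\varphi_0(\hat q)\le o(\tau^2)$. Put $\gamma(t)=-\hat\lambda g(t,w(t))\ge0$. Expanding $\Lambda(\cdot,\hat\psi)$ gives

$$\tfrac12\Omega(\Delta w)+\int_0^1\gamma\,dt+|\hat\alpha\varphi(q)|\le o(\tau^2).\tag{35}$$

In particular, the last two terms on the left are $O(\tau^2)$.

Let $E$ be the set where $|\Delta u|>\tau^{1/2}$ or $0<\theta_j<\tau^{1/4}$ for some $j$. Then $|E|\to0$, so $\int_E|\Delta u|=o(\tau)$. Define

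$$\tilde u=(1-\mathbf 1_E)\Delta u,\qquad\tilde x(t)=\Delta x(t)-\int_0^t\mathbf 1_Eh_u\Delta u.$$

Then $\|\tilde x-\Delta x\|_\infty=o(\tau)$ and

$$\Omega(\Delta w)=\Omega(\tilde w)+\int_E\langle H_{uu}\Delta u,\Delta u\rangle\,dt+o(\tau^2).$$

We also have $\operatorname{dist}_{Y_2}(A\tilde w,\mathcal K)=o(\tau)$. Indeed, all linearization errors are $o(\tau)$ in $L^2$, which settles the first component. For the third, use admissibility and $\hat\alpha\varphi(q)=O(\tau^2)$. On $E$ the second component is $g_x\tilde x$, which is $o(\tau)$ in $L^2(E)$. Outside $E$ we have $g_j(t,w)\le0=\hat g_j$ if $\theta_j=0$, and $g_j(t,w)^2\lesssim\tau^{1/4}\gamma$ if $\theta_j>0$.

On $E$ apply (23) and (34), with $v=\Delta u$ and $b=g(t,w)-\hat g-g_u\Delta u$. Since $|b|\lesssim\tau+|\Delta u|^2$, we have $\int_E|b|^2=o(\tau^2)$. Now (28) and (35) give

$$\frac{c_0}4\|\tilde w\|_{W_2}^2+\frac1{4c}\int_E|\Delta u|^2\,dt\le o(\tau^2).$$

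The left side is at least a positive multiple of $\tau^2$, a contradiction. □

**Theorem 4.2.** *Under Assumption 4.1, in the standard case, the following are equivalent.*

*(i) $\hat w$ is a weak local minimizer, and $\mathcal F$ has the property SMSr($L^r$) at $\hat s$ for some $r\in(1,\infty)$.*

*(ii) Conditions (L), (MF) and (CO) hold.*

*They imply statement (iii) of Theorem 4.1 and the quadratic growth in Lemma 4.4. If (3) is absent, (L) may be omitted from (ii), and any $r\in[1,\infty]$ may be used in (i).*

**Proof.** If (i) holds, Theorem 4.1 gives (L) and (J). Lemmas 4.3 and 4.2 then give (MF) and (CO). If (ii) holds, Lemma 4.2 gives (J), so Theorem 4.1 applies. Lemma 4.4 gives minimality and growth.

If (3) is absent, then (26) is void. So (28) and (33) follow from (MF) and (CO) alone, and (33) implies (L). Corollary 4.1 covers $r=1$ and $r=\infty$. □

**Remark 4.2.** Theorem 4.2 and Remark 4.1 contain [18, Theorems 4.2–4.4]. They also contain the theorem of [19], restated in [20, Theorem 4.3].

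In that setting $g=g(u)$, the active gradients are linearly independent and the endpoints are free, so (MF) holds. Coercivity on the extended cone implies (CO). By needle variations, it also makes $H_{uu}$ uniformly positive on the cones

$$\{v:\ (g_uv)_j\le0\text{ if }\theta_j(t)\ge0,\quad(g_uv)_j=0\text{ if }\theta_j(t)>\delta\}$$

for some $\delta>0$. To verify (L), take an element of $\mathcal E_0$, obtained along times $t_i$, and a zero $(v,\mu)$ of $\Psi$. Monotonicity of the complementarity relation gives $\mu Sv\ge0$, hence $\langle Rv,v\rangle\le0$. By linear independence, $v$ is a limit of vectors from the above cones along a subsequence of the $t_i$. So $v=0$, and linear independence gives $\mu=0$.

### 4.4 Two examples

In both examples the integral cost is put in Mayer form by an additional state $x_0$, whose derivative is the integrand, with $\varphi_0=x_0(1)-x_0(0)+x_0(0)^2$. The endpoints are free, and the reference pair is $\hat w=0$.

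**Example 4.1** (quadratic growth does not imply SMSr). For $\gamma>1$, consider

$$\min\int_0^1\big(\tfrac12u_1^2+2u_1u_2+\tfrac12u_2^2+\gamma tu_2\big)\,dt,\qquad u_1\ge-t,\quad u_2\ge0.$$

On the admissible set the integrand is at least $\frac12\min\{1,\gamma-1\}|u|^2$. So zero is a global minimizer with quadratic growth. The constraint gradients are linearly independent, and $\theta(t)=(-t,\gamma t)$. On $K$ we have $u_2=0$, so (MF) and (CO) hold. Nevertheless, *SMSr($L^2$) holds if and only if $\gamma>3/2$.*

The pointwise stationarity equations are $\lambda_1=u_1+2u_2$ and $\lambda_2=2u_1+u_2+\gamma t$. If $\gamma\le3/2$, the pointwise optimality system has the second solution

$$u=t(-1,\,2-\gamma),\qquad\lambda=t(3-2\gamma,\,0).$$

Using it on $[0,\varepsilon]$ shows that $\hat s$ is not even isolated in $\mathcal F^{-1}(0)$.

Let $\gamma>3/2$. The elements of $\mathcal E_0$ correspond to the same pointwise system with $t\in[0,\infty]$. For finite $t$, a solution with $u_2>0$ would satisfy

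$$u_2=-2u_1-\gamma t,\qquad0\le\lambda_1=-3u_1-2\gamma t\le(3-2\gamma)t.$$

This forces $t=u_1=u_2=0$, a contradiction. Hence $u_2=0$, and then $u_1=0$. For $t=\infty$ the first constraint disappears and the second becomes an equation, with the same conclusion. Proposition 4.1 and Theorem 4.2 give SMSr.

The coercivity hypothesis of [19] fails for every $\gamma$. For small $t$ the direction $v=(-1,1)$ lies in the extended cone, and $\langle H_{uu}v,v\rangle=-2$.

The example can be placed in the autonomous class of [19]. Use $u_1+t$ as a control, replace $t$ by a state $x_1$ with $\dot x_1=1$, and add $x_1(0)^2$ to the cost. This preserves (MF), (CO) and the growth of the Hamiltonian, and it does not change (L). Thus the finer sufficient optimality condition of [20, Theorem 4.2] does not imply SMSr.

**Example 4.2** (the convex hull in (J) is needed). Consider

$$\min\int_0^1\big(x_2u_1+x_1(u_2-u_3)-\tfrac14x_2^2-\tfrac12|u|^2\big)\,dt,\qquad\dot x_1=2u_1-x_2,\quad\dot x_2=0,\quad u\ge0.$$

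Apart from the trivial equations for $x_0$ and $p_0$, the optimality system coincides with its linearization at zero. It consists of the state equations and

$$u+\lambda=(x_2+2p_1,\ x_1,\ -x_1),\qquad u\ge0,\quad\lambda\ge0,\quad\lambda u=0,$$

$$\dot p_1=u_3-u_2,\qquad\dot p_2=p_1+\tfrac12x_2-u_1,\qquad p(0)=p(1)=0.$$

The first line forces $x_1=u_2=u_3=0$. Then $p_1=0$ and $u_1=\lambda_1=x_2/2$, so complementarity gives $x_2=0$. Thus both the optimality system and its linearization have only the zero solution. Condition (L) holds by Proposition 4.1, because $v+\mu=0$ and $\min\{v,\mu\}=0$ imply $v=\mu=0$.

However, for $x=(0,1)$ and $p=0$ the pointwise system admits both $u=(0,0,0)$ and $u=(1,0,0)$. Their mean satisfies all the differential equations. So (J) fails, and by Theorem 4.1 the property SMSr($L^r$) fails for every $r\in(1,\infty)$.

## References

[1] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis.* Birkhäuser, 1990.

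[2] J.F. Bonnans and N.P. Osmolovskii. Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.*, **17**:885–913, 2010.

[3] J.F. Bonnans and N.P. Osmolovskii. Characterization of a local quadratic growth of the Hamiltonian for control constrained optimal control problems. *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, **19**:1–16, 2012.

[4] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

[5] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[6] R. Cibulka, A.L. Dontchev, M.I. Krastanov and V.M. Veliov. Metrically regular differential generalized equations. *SIAM J. Control Optim.*, **56**:316–342, 2018.

[7] R. Cibulka, A.L. Dontchev and A.Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.*, **457**:1247–1282, 2018.

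[8] A.L. Dontchev and W.W. Hager. Lipschitzian stability in nonlinear control and optimization. *SIAM J. Control Optim.*, **31**:569–603, 1993.

[9] A.L. Dontchev and K. Malanowski. A characterization of Lipschitzian stability in optimal control. In *Calculus of Variations and Optimal Control*, 62–76. Chapman & Hall/CRC, 2000.

[10] A.L. Dontchev and R.T. Rockafellar. Characterizations of Lipschitzian stability in nonlinear programming. In *Mathematical Programming with Data Perturbations*, 65–82. Dekker, 1998.

[11] A.L. Dontchev and R.T. Rockafellar. *Implicit Functions and Solution Mappings.* Second edition. Springer, 2014.

[12] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, **39**:42–47, 1953.

[13] A. Ioffe and E. Schwartzman. Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. *J. Math. Pures Appl.*, **75**:125–153, 1996.

[14] N.A. Jork, N.P. Osmolovskii and V.M. Veliov. Strong metric (sub)regularity in optimal control. arXiv:2409.19452, 2024.

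[15] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. arXiv:1807.04034, 2018.

[16] K. Malanowski. Stability and sensitivity analysis for optimal control problems with control-state constraints. *Dissertationes Math.*, **394**:1–51, 2001.

[17] P. Mehlitz and G. Wachsmuth. The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry. *Set-Valued Var. Anal.*, **27**:265–294, 2019.

[18] N.P. Osmolovskii and V.M. Veliov. On the strong subregularity of the optimality mapping in mathematical programming and calculus of variations. *J. Math. Anal. Appl.*, **500**:125077, 2021. Statement numbers refer to Research Report 2020-12, TU Wien.

[19] N.P. Osmolovskii and V.M. Veliov. On the strong subregularity of the optimality mapping in an optimal control problem with pointwise inequality control constraints. *Appl. Math. Optim.*, **87**, Article 43, 2023.

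[20] N.P. Osmolovskii and V.M. Veliov. Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints. arXiv:2411.09395, 2024.
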